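\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\gl}{\underline\gamma}
\newcommand{\gu}{\overline\gamma}
\newcommand{\Cl}{C^\infty_{\mathrm{loc}}}
\newcommand{\sfa}{\mathsf a}
\newcommand{\sfb}{\mathsf b}

\title{Accuracy of Modal Policies for the Entropy-Regularized\\ Regime-Switching Consumption-Investment Problem}
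\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the entropy-regularized consumption-investment problem with regime switching, the modes of the optimal exploratory policy have the functional form of Merton's rules. This paper determines when they also have the right values. We consider $N$ risky assets, at least two distinct regimes, and smooth utilities whose relative risk aversion lies between two positive constants. As the temperature $\lambda$ vanishes, the error of the consumption mode has one of exactly three orders. It is of order $\lambda$ unless both utilities are power functions with relative risk aversion $(N-1)/(N+1)$. For these utilities it is of order $\lambda^2$, unless $N=3$. For three risky assets and square-root utility, both modes agree with Merton's rules to every order in $\lambda$. The consumption error is then positive and equals $\exp\{-(1+o(1))(\ln\lambda)^2/(2\Theta)\}$, where $\Theta$ is the largest integrated squared Sharpe ratio that the regime process can produce. Exact recovery is impossible at every temperature, and mean consumption always has a first-order error.
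\end{abstract}

\noindent\textbf{Keywords.} Stochastic control, Entropy regularization, Consumption-investment, Regime-switching, General utility, Exploration bias

\smallskip
\noindent\textbf{MSC codes.} 93E20, 91G10, 35K55, 41A60

\section{Introduction}
Merton \cite{merton} expressed optimal consumption and investment as feedback rules in the derivatives of a value function. The same description holds when the market alternates between regimes \cite{sc}. Reinforcement learning (RL) seeks these rules without knowledge of the market coefficients. In the continuous-time approach of \cite{wzz,jz}, the investor randomizes her actions and is rewarded for their entropy at a temperature $\lambda>0$. The reward changes the objective, so one needs to know how well the original rules can be read off from the learned policy.

For linear-quadratic and mean-variance problems, the mean of the optimal Gaussian policy is exactly the classical control \cite{wzz,wz}. For more general problems, convergence of value functions as $\lambda\to0$ is studied in \cite{tzz}. Hu, Li, Li, and Zeng \cite{hllz} consider consumption and investment under regime switching and general utility; see also \cite{hllz2}. They point out that it is the \emph{mode} of the skewed consumption density that retains the form of Merton's rule, and that its value may still differ from Merton's. They prove convergence of the value function for logarithmic utility.

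The closest quantitative results use regularizers that preserve homogeneity. Li, Yu, Yuan, and Zeng \cite{lyyz} randomize the consumption-to-wealth ratio and, as in \cite{cg}, let the temperature be a power of wealth. Their portfolio mode is exact. Their consumption mode is exact for logarithmic utility and has error $\cO(\lambda|\ln\lambda|)$ for power utility. Dai, Dong, Jia, and Zhou \cite{ddjz} use a recursive entropy weight and find a first-order portfolio bias in incomplete markets. As noted in \cite{cg,ddjz}, a constant temperature destroys homogeneity even for power utility, and no closed form is available.

This paper keeps the constant temperature and the regularizer of \cite{hllz}, and asks: \emph{for which preferences and markets do the modes reproduce the values of Merton's rules, exactly or to high order in $\lambda$?} The answer has three parts.

First, we expand the value function and the modes to first order for general utilities (Theorem~\ref{thm:first}). The error of the modes is always $\cO(\lambda)$, with no logarithmic factor. The error of the consumption mode never vanishes identically (Proposition~\ref{prop:never}).

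Second, we prove a rigidity theorem. If two regimes differ in interest rate or Sharpe ratio, the first-order error of the consumption mode vanishes if and only if both utilities are power functions with relative risk aversion
\[
\gamma=\frac{N-1}{N+1},
\]
where $N$ is the number of risky assets (Theorem~\ref{thm:rigid}). Neither homogeneity nor a separable dependence on time is assumed. Both are consequences.

Third, we find the exact order of the error for these utilities (Theorem~\ref{thm:critical}). The coefficient of $\lambda^2$ is $N-3$ times a positive function. For $N=3$, and hence $\gamma=1/2$, the error is smaller than every power of $\lambda$, and we determine its sign and its sharp exponential rate. With separate temperatures for consumption and investment, this accuracy is available for any $N$, including the square-root example of \cite{hllz} (Remark~\ref{rem:two}).

Section~\ref{sec:model} sets up the model. Section~\ref{sec:general} treats general utilities, and Section~\ref{sec:critical} the critical power utilities. Section~\ref{sec:concl} gives concluding comments. The appendices prove the a priori estimates.

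\textbf{Notation:} We write $\tau=T-t$ and $\xi=\ln x$, so that $\partial_\tau=-\partial_t$ and $\partial_\xi=x\partial_x$. Primes on a utility are derivatives in consumption or wealth. The positive constant $C$ may change between lines, and $f\asymp g$ means $C^{-1}g\le f\le Cg$. A bound or limit \emph{in $\Cl$} holds for every derivative, uniformly on compact subsets of $[0,T]\times(0,\infty)$. Note that $t=T$ is included.

\section{Model formulation}\label{sec:model}
\subsection{Classical consumption-investment problem}
The regime $\alpha$ is a Markov chain on $\M=\{1,\dots,D\}$ with generator $Q=(q_{ij})$, independent of all Brownian motions. We write $(Qv)(t,x,i)=\sum_jq_{ij}v(t,x,j)$. In regime $i$ the interest rate is $r(t,i)$, and the $N$ risky assets have volatility matrix $\sigma(t,i)$ and market price of risk $\theta(t,i)$. Put $\vartheta=\|\theta\|_2$ and $\kappa=\vartheta^2/2$. Under portfolio weights $u$ and consumption rate $c$, wealth satisfies
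\[
dX=\big[X(r+u^\top\sigma\theta)-c\big]ds+Xu^\top\sigma\,dW .
\]
The classical value $V^0(t,x,i)$ is the supremum of $\E_{t,x,i}[\int_t^TU_1(s,c(s))ds+U_2(X(T))]$ over progressively measurable strategies for which $u$ and $\ln(c/X)$ are bounded.

\begin{assumption}\label{ass:main}
The following conditions hold throughout.
\begin{itemize}
\item[(i)] $r,\sigma,\theta$ are smooth on $[0,T]$, $\sigma$ is invertible, and $\vartheta>0$.
\item[(ii)] $U_1$ and $U_2$ are smooth. There are $0<\gl<1<\gu$ such that $U'>0$ and $\gl\le-cU''(c)/U'(c)\le\gu$ for $U=U_1(t,\cdot)$ and $U=U_2$.
\item[(iii)] For each $n$ there is $C_n$ with $|\partial_t^nU_1'|\le C_nU_1'$.
\end{itemize}
\end{assumption}
Let $I(t,\cdot)$ be the inverse of $U_1'(t,\cdot)$, and let $\widetilde U(t,y)=\max_c\{U_1(t,c)-cy\}$.

\subsection{Exploratory consumption-investment problem}
An exploratory policy is a progressively measurable process $\bpi_s$ of densities in $(c,u)\in(0,\infty)\times\mathbb R^N$. It affects wealth through the three moments $\nu=(\phi,\varsigma,k)$ given by
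\[
\phi=\frac1\vartheta\int u^\top\sigma\theta\,\bpi\,dc\,du,\qquad
\phi^2+\varsigma^2=\int\|\sigma^\top u\|_2^2\,\bpi\,dc\,du,\qquad
k=\frac1X\int c\,\bpi\,dc\,du .
\]
With independent scalar Brownian motions $W_1,W_2$, the exploratory dynamics of \cite{hllz} can be written as
\begin{equation}\label{eq:sde}
dX/X=(r+\vartheta\phi-k)\,ds+\phi\,dW_1+\varsigma\,dW_2 .
\end{equation}

\begin{definition}[Admissible policy and value function]
A policy is admissible if $\nu$ stays in a compact subset of $\mathbb R\times(0,\infty)^2$, which may depend on the policy. For $\lambda>0$,
\[
V^\lambda(t,x,i)=\sup_{\bpi}\E_{t,x,i}\Big[\int_t^T\!\!\int\big(U_1(s,c)-\lambda\ln\bpi_s\big)\bpi_s\,dc\,du\,ds+U_2(X(T))\Big].
\]
\end{definition}
This is an open-loop counterpart of the class in \cite{hllz}, which consists of feedback policies with bounded moments.

Given $\nu$, the running reward is maximized by the product of a Gibbs density in $c$ and a Gaussian density in $u$. The maximum is
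\begin{equation}\label{eq:ell}
\ell^\lambda=\widehat U^\lambda(s,kX)+\frac{\lambda N}2\ln\frac{2\pi e\varsigma^2}{N}-\lambda\ln|\det\sigma| ,
\end{equation}
where $\widehat U^\lambda(t,m)$ is the maximum of $\int(U_1(t,c)-\lambda\ln\bpi)\bpi\,dc$ over densities with mean $m$. Thus $V^\lambda$ is the value of controlling \eqref{eq:sde} with running reward $\ell^\lambda$. The same is true of $V^0$ with $\ell^0=U_1(s,kX)$: by the conditional Jensen inequality, uncompensated risk is never useful, and $\varsigma$ may be arbitrarily small.

\subsection{Optimal exploratory policy and its modes}
Set $P^\lambda=xV^\lambda_x$ and $R^\lambda=-x^2V^\lambda_{xx}$. The Hamilton--Jacobi--Bellman (HJB) equation of \cite{hllz} reads
\begin{equation}\label{eq:hjb}
V^\lambda_\tau=H^\lambda(t,x,i,P^\lambda,R^\lambda)+QV^\lambda,\qquad V^\lambda(T,x,i)=U_2(x),
\end{equation}
where, for $P,R>0$,
\begin{align*}
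H^0&=rP+\kappa P^2/R+\widetilde U(t,P/x),\\
H^\lambda&=H^0+\tfrac{N+1}2\lambda\ln(2\pi\lambda)+\lambda S^\lambda,\qquad
S^\lambda=\psi^\lambda(t,P/x)-\tfrac N2\ln R-\ln|\det\sigma|,\\
\psi^\lambda(t,y)&=\ln\Big[\frac1{\sqrt{2\pi\lambda}}\int_0^\infty e^{(U_1(t,c)-cy-\widetilde U(t,y))/\lambda}\,dc\Big].
\end{align*}
We extend $\psi^\lambda$ and $S^\lambda$ to $\lambda=0$ by $\psi^0=\frac12\ln(-I_y)$.

\begin{lemma}[Partition function]\label{lem:laplace}
Uniformly in $t,y$ and $\lambda>0$,
\begin{equation}\label{eq:psisize}
e^{\psi^\lambda(t,y)}\asymp\sqrt{I(t,y)/y}+\sqrt\lambda/y .
\end{equation}
Moreover, $\psi^\lambda=\psi^0+\lambda B+\cO(\lambda^2)$ in $\Cl$ as $\lambda\to0$, where
\begin{equation}\label{eq:B}
B(t,y)=\Big[\frac{U_1''''}{8(U_1'')^2}+\frac{5(U_1''')^2}{24|U_1''|^3}\Big](t,I(t,y)).
\end{equation}
\end{lemma}
We prove this in Appendix~\ref{app:A}. The next proposition, proved in Appendix~\ref{app:B}, collects the estimates that we need uniformly in the temperature.

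\begin{proposition}[A priori estimates]\label{prop:apriori}
Fix $\Lambda>0$. The following hold uniformly for $0\le\lambda\le\Lambda$.
\begin{itemize}
\item[(i)] $V^\lambda$ solves \eqref{eq:hjb} and is bounded in $\Cl$. The functions $P^\lambda,R^\lambda$ are positive and locally bounded away from zero on $[0,T]\times(0,\infty)$.
\item[(ii)] $P^\lambda\ge\lambda\tau$ and $|V^\lambda-V^0|\le C\lambda\tau\,(1+|\xi|+|\ln(\lambda\tau)|)$.
\item[(iii)] $\gl P^0\le R^0\le\gu P^0$ and $I(t,V^0_x)\le Cx/\tau$.
\end{itemize}
\end{proposition}

As in \cite{hllz}, the optimal exploratory policy means the density that maximizes the Hamiltonian in \eqref{eq:hjb}. It is Gaussian in $u$ and proportional to $\exp\{(U_1(t,c)-cV_x^\lambda)/\lambda\}$ in $c$. We neither claim nor use that its moments are globally bounded. Its modes are
\begin{equation}\label{eq:modes}
c^\lambda=I(t,V^\lambda_x),\qquad u^\lambda=\sigma^{-\top}\theta\,P^\lambda/R^\lambda .
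\end{equation}
For $\lambda=0$ these formulas give Merton's rules $c^0,u^0$.

\section{Analysis under general utility}\label{sec:general}
\subsection{First-order expansion}
Define
\[
w^\lambda=\frac{V^\lambda-V^0}\lambda-\frac{N+1}2\,\tau\ln(2\pi\lambda),\qquad
\Sigma^\lambda(t,x,i)=S^\lambda(t,x,i,P^0,R^0).
\]
Let $\sfa^\lambda$ and $\sfb^\lambda$ be the averages of $-H^\lambda_R$ and $H^\lambda_P+H^\lambda_R$ along the segment from $(P^0,R^0)$ to $(P^\lambda,R^\lambda)$. Subtracting the two HJB equations gives
\begin{equation}\label{eq:lin}
w^\lambda_\tau=\sfa^\lambda w^\lambda_{\xi\xi}+\sfb^\lambda w^\lambda_\xi+Qw^\lambda+\Sigma^\lambda,\qquad w^\lambda(T,\cdot,\cdot)=0 .
\end{equation}

\begin{theorem}[First-order expansion]\label{thm:first}
The family $(w^\lambda)_{0<\lambda\le1}$ is bounded in $\Cl$ and converges in $\Cl$ as $\lambda\to0$. For a sufficiently small $\delta>0$, its limit $w$ is the only solution of
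\begin{equation}\label{eq:lin0}
w_\tau=\sfa^0w_{\xi\xi}+\sfb^0w_\xi+Qw+\Sigma^0
\end{equation}
that satisfies $|w|\le C\sqrt\tau\cosh(\delta\xi)$. Consequently, in $\Cl$,
\[
c^\lambda=c^0+\lambda I_y(t,V_x^0)\,w_x+o(\lambda),\qquad u^\lambda=u^0+\cO(\lambda).
\]
\end{theorem}
\begin{proof}
Proposition~\ref{prop:apriori}(i) at $x=1$, together with (iii), gives $|\ln P^0|+|\ln R^0|\le C(1+|\xi|)$. By (iii) and \eqref{eq:psisize}, there is $C_0\ge1$ such that
\begin{equation}\label{eq:C0}
|H^0_P|+|H^0_R|\le C_0/\tau,\qquad |S^\lambda|\le C_0(1+|\xi|)
\end{equation}
whenever $\lambda\le1$ and $P/P^0,R/R^0\in[1/2,2]$. Put $\delta=1/(16C_0)$ and $\chi=K\sqrt\tau\cosh(\delta\xi)$, with $K$ so large that $C_0(1+|\xi|)\le\chi/(4\tau)$.

Consider the strip $|\xi|\le\varepsilon|\ln\lambda|$. Fix $\varepsilon>0$ small enough that $2\lambda\chi\le\min(P^0,R^0)$ on the strip for all small $\lambda$. On its lateral boundary, Proposition~\ref{prop:apriori}(ii) gives $|w^\lambda|\le C\sqrt\tau|\ln\lambda|\le\chi$ for small $\lambda$. At $\tau=0$, both $w^\lambda$ and $\chi$ vanish.

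Suppose that $w^\lambda-\chi$ has a positive maximum over the strip and the regimes. At the maximum point,
\[
w^\lambda_\tau\ge\chi_\tau,\quad Qw^\lambda\le0,\quad P^\lambda=P^0+\lambda\chi_\xi,\quad
R^\lambda\ge\bar R:=R^0+\lambda(\chi_\xi-\chi_{\xi\xi}).
\]
Here $|\chi_\xi|$ and $|\chi_\xi-\chi_{\xi\xi}|$ are at most $2\delta\chi$. Since $H^\lambda$ decreases in $R$, \eqref{eq:hjb} and \eqref{eq:C0} imply
\[
\frac\chi{2\tau}\le w_\tau^\lambda\le\frac{H^0(P^\lambda,\bar R)-H^0(P^0,R^0)}\lambda+S^\lambda(P^\lambda,\bar R)\le\frac\chi{8\tau}+\frac\chi{4\tau},
\]
which is impossible. A negative minimum of $w^\lambda+\chi$ is excluded by reversing the inequalities. Hence $|w^\lambda|\le\chi$ on the strip.

By Proposition~\ref{prop:apriori}(i) and Lemma~\ref{lem:laplace}, the data of \eqref{eq:lin} are bounded in $\Cl$, and $\sfa^\lambda$ is locally bounded away from zero. Local Schauder estimates up to $\tau=0$ \cite{lieberman} therefore bound $w^\lambda$ in $\Cl$. In particular,
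\begin{equation}\label{eq:coef}
\sfa^\lambda=\sfa^0+\cO(\lambda),\qquad\sfb^\lambda=\sfb^0+\cO(\lambda)\qquad\text{in }\Cl .
\end{equation}
Every limit point solves \eqref{eq:lin0} and is bounded by $\chi$ in absolute value. By \eqref{eq:C0}, $\sqrt\tau\cosh(2\delta\xi)$ is a strict supersolution of the homogeneous version of \eqref{eq:lin0}, and it grows faster than $\chi$. The maximum principle bounds the difference of two solutions by every positive multiple of this function. This proves uniqueness, and hence convergence. The last claims follow from \eqref{eq:modes}.
\end{proof}

We call $(U_1,U_2)$ a \emph{power pair with risk aversion $\gamma$} if $U_1'(t,c)=\beta(t)c^{-\gamma}$ and $U_2'(x)=\beta_2x^{-\gamma}$ with $\beta(t),\beta_2>0$. Homogeneity of the classical problem then gives
\begin{equation}\label{eq:crra}
P^0=A(t,i)x^{1-\gamma},\qquad R^0=\gamma P^0,\qquad c^0=k^0x,\qquad k^0=(\beta/A)^{1/\gamma},
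\end{equation}
with $A$ smooth and positive. The coefficients $\sfa^0=\kappa/\gamma^2$ and $\sfb^0=r+2\kappa/\gamma-k^0-\kappa/\gamma^2$ depend only on $(t,i)$.

\begin{corollary}[Power and logarithmic utility]\label{cor:power}
For a power pair with risk aversion $\gamma$,
\[
xw_x=\frac{N+1}2\Big(\gamma-\frac{N-1}{N+1}\Big)\tau .
\]
\end{corollary}
\begin{proof}
By \eqref{eq:crra}, $\Sigma^0_\xi$ is the constant $d=\frac12(1+\gamma)-\frac N2(1-\gamma)$. So \eqref{eq:lin0} has a solution $d\tau\xi+w_0(t,i)$, where $w_0$ solves a linear system of ordinary differential equations and vanishes at $T$. This solution satisfies the growth bound of Theorem~\ref{thm:first}.
\end{proof}

\begin{remark}
At low temperature, the spread of the consumption density is proportional to $x^{(1+\gamma)/2}$. The spread of each of the $N$ portfolio weights is proportional to $x^{-(1-\gamma)/2}$. The entropy reward distorts saving unless the product of these $N+1$ spreads is independent of wealth.
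\end{remark}

\begin{proposition}[Limits of recovery]\label{prop:never}
\leavevmode
\begin{itemize}
\item[(i)] There is no $\lambda>0$ for which $c^\lambda=c^0$ for all $x$, all regimes, and all $t$ in a nonempty open interval.
\item[(ii)] Let $\bar c^\lambda$ be the mean of the consumption density. Then $(\bar c^\lambda-c^0)/\lambda$ converges in $\Cl$ to a function that is not identically zero.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Otherwise $w^\lambda_x=0$ on the interval, and \eqref{eq:lin} shows that $\Sigma^\lambda$ is independent of $x$ there. Fix such a $t<T$ and let $x\to0$. Then $V^0_x\to\infty$, so $\psi^\lambda(t,V_x^0)\to-\infty$ by \eqref{eq:psisize}. Since $\Sigma^\lambda$ is constant, $R^0\to0$, and therefore $P^0\to0$. This contradicts $P^0=P^\lambda\ge\lambda\tau$.

(ii) Differentiating the partition function gives $\bar c^\lambda=c^\lambda-\lambda\psi^\lambda_y(t,V_x^\lambda)$. The limit is thus $I_yw_x-I_{yy}/(2I_y)$. At $t=T$ we have $w_x=0$, and $I(T,\cdot)$ is not affine.
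\end{proof}

\subsection{Utilities without first-order bias}
We call a power pair \emph{critical} if $N>1$ and $\gamma=(N-1)/(N+1)$.

\begin{theorem}[Rigidity]\label{thm:rigid}
Suppose that $(r(T,i),\vartheta(T,i))$ is not the same for all $i\in\M$. Then $c^\lambda-c^0=o(\lambda)$ at every $(t,x,i)$ if and only if $(U_1,U_2)$ is a critical power pair. In particular, this never happens for $N=1$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:first}, the condition is equivalent to $w_x\equiv0$. Sufficiency follows from Corollary~\ref{cor:power}. Conversely, let $w_x\equiv0$. By \eqref{eq:lin0}, $\Sigma^0$ is independent of $x$.

\medskip\noindent\textbf{Step 1: A change of regime only rescales wealth.}
Let $\mathcal X_i(t,\cdot)$ be the inverse of $V^0_x(t,\cdot,i)$. By Proposition~\ref{prop:apriori}(iii) and Assumption~\ref{ass:main}(ii),
\begin{equation}\label{eq:elast}
-y\,\partial_y\mathcal X_i/\mathcal X_i\in[1/\gu,1/\gl],\qquad -yI_y/I\in[1/\gu,1/\gl].
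\end{equation}
At $x=\mathcal X_i(t,y)$ we have $1/R^0=\partial_y(1/\mathcal X_i)$. The condition on $\Sigma^0$ thus says that $\partial_y(1/\mathcal X_i)$ equals $(-I_y)^{-1/N}$ times a function of $(t,i)$. Moreover, $1/\mathcal X_i\to0$ as $y\to0$. With $F=\mathcal X_1$, it follows that
\begin{equation}\label{eq:factor}
\mathcal X_i=m_i(t)F,\qquad -I_y=\mu(t)\big(F^2/(-F_y)\big)^N ,
\end{equation}
where $m_i$ and $\mu$ are smooth and positive on $[0,T]$, and $m_i(T)=1$.

\medskip\noindent\textbf{Step 2: A growth bound.}
By \eqref{eq:elast} and \eqref{eq:factor}, $I\asymp y^{N+1}F^N$. Assumption~\ref{ass:main}(iii) and \eqref{eq:elast} give $I(t,y)\asymp I(0,y)$. Hence
\begin{equation}\label{eq:Fcomp}
F(t,y)\asymp F(0,y).
\end{equation}
Proposition~\ref{prop:apriori}(iii) at $t=0$ gives $I(0,y)\le CF(0,y)$. Therefore $y^{N+1}F^{N-1}\le C$ everywhere. Letting $y\to\infty$ shows that $N>1$. With $a=(N+1)/(N-1)$, the function $g=y^aF$ is then positive and bounded.

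\medskip\noindent\textbf{Step 3: The terminal utility.}
Put $\eta=\ln y$ and $\partial=\partial_\eta$. Taking the Legendre transform of \eqref{eq:hjb} for $\lambda=0$ and differentiating in $y$ gives
\begin{equation}\label{eq:dualX}
\partial_\tau\mathcal X_i=(\kappa\partial-r)(\partial+1)\mathcal X_i+I-J_i\,\partial\mathcal X_i,\qquad
J_i=\frac1y\sum_jq_{ij}V^0_x(t,\mathcal X_i,j).
\end{equation}
At $t=T$ we have $J_i=0$ and $\partial_\tau\mathcal X_i=F_\tau+(\partial_\tau m_i)F$. Let $\Delta$ denote the difference between two regimes with distinct $(r,\kappa)$ at $T$. Then
\[
\big((\Delta\kappa)\partial-\Delta r\big)(\partial+1)F=(\Delta\partial_\tau m)F\qquad\text{at }t=T .
\]
So $g(T,e^\eta)$ solves a nontrivial real homogeneous linear equation with constant coefficients, of order at most two. A solution that is bounded on $\mathbb R$ is a constant or a sinusoid with mean zero. Being positive, $g(T,\cdot)$ is constant. By \eqref{eq:Fcomp}, $g\asymp1$ on $[0,T]\times(0,\infty)$.

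\medskip\noindent\textbf{Step 4: Propagation to earlier times.}
Regard all functions as functions of $(\tau,\eta)$. Let $h=\partial g$ and $\omega(\tau)=\sup_\eta|h|$. By \eqref{eq:elast}, $e_F:=-\partial F/F=a-h/g$ lies between positive constants. Thus $\omega$ is bounded and $ag-h\asymp1$.

Because $N+1-aN=-a$, the second identity in \eqref{eq:factor} becomes $-\partial I=e^{-a\eta}\Xi$, where $\Xi=\mu\,(g^2/(ag-h))^N$. We have $|\Xi(\eta+v)-\Xi(\eta)|\le C(1+v)\omega$ for $v\ge0$. Since $I\to0$ as $\eta\to\infty$,
\[
|\partial(e^{a\eta}I)|=\Big|a\int_0^\infty e^{-av}\big(\Xi(\eta+v)-\Xi(\eta)\big)dv\Big|\le C\omega .
\]
Next, $J_1=\sum_jq_{1j}e^{\eta_j-\eta}$, where $\eta_j$ is defined by $m_jF(\eta_j)=F(\eta)$. By \eqref{eq:elast}, $\eta_j-\eta$ is bounded. Also $\partial\eta_j=e_F(\eta)/e_F(\eta_j)=1+\cO(\omega)$. Hence $|J_1|\le C$ and $|\partial J_1|\le C\omega$.

For $i=1$, equation \eqref{eq:dualX} takes the form
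\[
g_\tau=\kappa\,\partial^2g+d_1(\tau)\partial g+d_0(\tau)g+e^{a\eta}I-J_1(h-ag),
\]
with bounded $d_0,d_1$. Differentiating in $\eta$ and using the preceding bounds, we obtain
\[
|h_\tau-\kappa\,\partial^2h-(d_1-J_1)\partial h|\le C\omega(\tau),\qquad h|_{\tau=0}=0 .
\]
The maximum principle for bounded solutions gives $\omega(\tau)\le C\int_0^\tau\omega$, so $\omega\equiv0$ by Gronwall's inequality. Therefore $F(t,\cdot)$ and $I(t,\cdot)$ are multiples of $y^{-a}$ for every $t$. Since $F(T,\cdot)$ is the inverse of $U_2'$, the pair $(U_1,U_2)$ is a power pair with $\gamma=1/a$.
\end{proof}

\section{Analysis under critical power utility}\label{sec:critical}
In this section $(U_1,U_2)$ is a critical power pair, and the regimes need not be distinct. Put $p=1-\gamma=2/(N+1)$. Additive functions of time do not affect the policy, so we take $U_1=\beta(t)c^p/p$ and $U_2=\beta_2x^p/p$. For $t<s\le T$ define
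\[
\Theta(t,s,i)=\operatorname*{ess\,sup}\int_t^s\vartheta(v,\alpha(v))^2\,dv,\qquad\text{given }\alpha(t)=i .
\]
This quantity is continuous and strictly increasing in $s$. If $Q$ is irreducible, it equals $\int_t^s\max_j\vartheta(v,j)^2dv$.

\subsection{An equation for the bias}
A change of variables in the definition of $\widehat U^\lambda$ gives
\[
V^\lambda(t,x,i)=\lambda V^1(t,\lambda^{-1/p}x,i)+\frac\tau p\lambda\ln\lambda .
\]
The derivatives $H_P^\lambda,H_R^\lambda$ depend on $(\lambda,x,P,R)$ only through $(x^p,P,R)/\lambda$. Consequently the functions
\[
Z=-w^\lambda_\xi=\frac{P^0-P^\lambda}\lambda,\qquad\sfa=\sfa^\lambda,\qquad\sfb=\sfb^\lambda,\qquad f=-\Sigma^\lambda_\xi
\]
depend on $(\lambda,x)$ only through $z=\xi+p^{-1}\ln(1/\lambda)$. By \eqref{eq:modes} and \eqref{eq:crra},
\begin{equation}\label{eq:ratio}
\frac{c^\lambda}{c^0}=\Big(1-\frac{\lambda Z}{Ax^p}\Big)^{-1/\gamma},\qquad
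\|u^\lambda-u^0\|_2\le C\lambda(|Z|+|Z_z|),
\end{equation}
where the inequality holds locally in $x$.

Apply Theorem~\ref{thm:first} and \eqref{eq:coef} at $x=1$ and $\lambda=e^{-pz}$. On $[0,T]\times[0,\infty)$, the functions $Z$ and $f$ and all their derivatives are bounded, and $\sfa\asymp1$. Moreover, $\sfa-\sfa^0$, $\sfb-\sfb^0$ and all their derivatives are $\cO(e^{-pz})$. Differentiating \eqref{eq:lin} yields
\begin{equation}\label{eq:Z}
Z_\tau=\sfa Z_{zz}+(\sfa_z+\sfb)Z_z+\sfb_zZ+QZ+f,\qquad Z(T,\cdot,\cdot)=0 .
\end{equation}
For $z>0$, let $d\mathcal Z=(\sfa_z+\sfb)ds+\sqrt{2\sfa}\,dW_1$ with $\mathcal Z(t)=z$ and $\alpha(t)=i$. Let $\rho$ be the first time $\mathcal Z$ reaches $0$, with $\rho=\infty$ if this does not occur by $T$. It\^o's formula gives
\begin{equation}\label{eq:FK}
Z(t,z,i)=\E\Big[\int_t^{\rho\wedge T}\mathcal D(s)f(s,\mathcal Z(s),\alpha(s))\,ds+\mathcal D(\rho)Z(\rho,0,\alpha(\rho))\mathbf 1_{\{\rho<T\}}\Big],
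\end{equation}
where $\mathcal D(s)=\exp\int_t^s\sfb_z\,dv\asymp1$.

\begin{lemma}[Hitting probability]\label{lem:hit}
For fixed $t<s\le T$ and $i$, as $z\to\infty$,
\[
\ln\Pb(\rho\le s)=-(1+o(1))\frac{\gamma^2z^2}{2\Theta(t,s,i)} .
\]
For $0<\delta<1$, the upper bound also holds for the probability of reaching $\delta z$ by time $s$, with $(1-\delta)z$ in place of $z$.
\end{lemma}
\begin{proof}
Fix a small $\varepsilon>0$, and choose $z_\varepsilon>0$ such that $|\sfa/\sfa^0-1|\le\varepsilon$ above $z_\varepsilon$. The process $\mathcal Z-z$ is the sum of a uniformly bounded term and a time-changed Brownian motion. Until $\mathcal Z$ reaches $z_\varepsilon$, the clock runs at a rate between $(1-\varepsilon)\vartheta^2/\gamma^2$ and $(1+\varepsilon)\vartheta^2/\gamma^2$. The reflection principle gives both upper bounds, after letting $\varepsilon\to0$.

For the lower bound, condition on a regime path with $\int_t^{s-\varepsilon}\vartheta^2dv\ge(1-\varepsilon)\Theta(t,s-\varepsilon,i)$. Such paths have a positive probability that does not depend on $z$. Then $\mathcal Z$ reaches $z_\varepsilon$ by time $s-\varepsilon$ whenever the Brownian motion reaches $-z-C$ by the clock time $(1-\varepsilon)^2\gamma^{-2}\Theta(t,s-\varepsilon,i)$. From $z_\varepsilon$, the process reaches $0$ within time $\varepsilon$ with probability bounded below, because its drift is bounded and $\sfa\asymp1$. Apply the reflection principle and the strong Markov property, and let $\varepsilon\to0$.
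\end{proof}

\subsection{Exact order of the bias}
Let $L(t,i)$ solve the linear system
\[
L_\tau=(p^2\sfa^0-p\sfb^0)L+QL+\frac1{k^0A},\qquad L(T,\cdot)=0 .
\]
The source is positive and $Q$ is a generator, so $L>0$ for $t<T$.

\begin{theorem}[Critical power utility]\label{thm:critical}
Let $\lambda\to0$.
\begin{itemize}
\item[(i)] If $N\neq3$, then locally uniformly $u^\lambda=u^0+\cO(\lambda^2)$ and
\[
\frac{c^\lambda}{c^0}=1+\frac{N(N-3)}{6(N-1)^2(N+1)}\,\frac{L(t,i)}{A(t,i)}\,\frac{\lambda^2}{x^{2p}}+\cO(\lambda^3).
\]
\item[(ii)] If $N=3$, then $c^\lambda-c^0$ and $u^\lambda-u^0$ are $\cO(\lambda^n)$ for every $n$, locally uniformly. For each $t<T$, $x>0$ and $i\in\M$, the difference $c^\lambda-c^0$ is positive for small $\lambda$, and
\[
\lim_{\lambda\to0}\frac{\ln\big(c^\lambda(t,x,i)-c^0(t,x,i)\big)}{(\ln\lambda)^2}=-\frac1{2\Theta(t,T,i)} .
\]
\end{itemize}
\end{theorem}
\begin{proof}
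The coefficients of $\mathcal Z$ are bounded, so $\E e^{-n\mathcal Z(s\wedge\rho)}\le C_ne^{-nz}$ for every $n>0$. This also bounds $\Pb(\rho<T)$. By \eqref{eq:FK}, a bounded solution of \eqref{eq:Z} with a source of size $\cO(e^{-nz})$ is therefore $\cO(e^{-nz})$, uniformly in $t$. The local gradient estimate for linear parabolic equations \cite{lieberman} gives the same bound for its $z$-derivative.

(i) For power utility, \eqref{eq:B} reduces to
\[
B=\frac{(\gamma+1)(2\gamma-1)}{24\gamma\,yI}=\frac{B_N}{yI},\qquad B_N=\frac{N(N-3)}{12(N^2-1)} .
\]
At $y=V_x^0$ we have $yI=k^0Ax^p$. Since $\Sigma^0_\xi=0$, Lemma~\ref{lem:laplace} gives
\[
f=\frac{pB_N}{k^0A}e^{-pz}+\cO(e^{-2pz}).
\]
Thus $Z-pB_NLe^{-pz}$ solves \eqref{eq:Z} with a source of size $\cO(e^{-2pz})$. It follows that $Z=pB_NLe^{-pz}+\cO(e^{-2pz})$ and $Z_z=\cO(e^{-pz})$. Insert this in \eqref{eq:ratio}, and use $e^{-pz}=\lambda x^{-p}$ and $p/\gamma=2/(N-1)$.

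(ii) Now $U_1=2\beta\sqrt c$. Let $\Phi$ be the standard normal distribution function, and put $\zeta=\beta\sqrt{2/(\lambda y)}$. The substitution $c=\lambda v^2/(2y)$ gives
\[
e^{\psi^\lambda(t,y)}=\frac{\sqrt\lambda}y\int_0^\infty v\,\Phi'(v-\zeta)\,dv=\frac{\sqrt\lambda}y\big(\zeta\Phi(\zeta)+\Phi'(\zeta)\big).
\]
At $y=Ax^{-1/2}$ we have $\zeta=\beta\sqrt{2/A}\,e^{z/4}$. Since $\frac N2\partial_\xi\ln R^0=\frac34$,
\begin{equation}\label{eq:f3}
f=\frac34-\frac12-\frac14\,\frac{\zeta\Phi(\zeta)}{\zeta\Phi(\zeta)+\Phi'(\zeta)}=\frac14\,\frac{\Phi'(\zeta)}{\zeta\Phi(\zeta)+\Phi'(\zeta)} .
\end{equation}
Hence $0<f\le C\exp(-e^{z/2}/C)$ for $z\ge0$. The first paragraph of the proof and \eqref{eq:ratio} give the $\cO(\lambda^n)$ bounds.

Fix $t<T$ and $i$. For $0<\delta<1$, \eqref{eq:FK} gives
\[
|Z(t,z,i)|\le C\exp(-e^{\delta z/2}/C)+C\,\Pb(\mathcal Z\text{ reaches }\delta z\text{ by time }T).
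\]
By Lemma~\ref{lem:hit} with $\gamma=1/2$, and letting $\delta\to0$, we get $\limsup z^{-2}\ln|Z|\le-1/(8\Theta(t,T,i))$.

For the lower bound we must control the boundary term in \eqref{eq:FK}, which may be negative. By \eqref{eq:Z} and \eqref{eq:f3}, $Z_\tau(T,0,j)=f(T,0,j)>0$ for every $j$. So there is $t_1\in(t,T)$ such that $Z(s,0,j)\ge(T-s)/C$ for $s\in[t_1,T]$. Since $f>0$, every $t_2\in(t_1,T)$ satisfies
\[
Z(t,z,i)\ge C^{-1}(T-t_2)\,\Pb(t_1<\rho\le t_2)-C\,\Pb(\rho\le t_1).
\]
Because $\Theta(t,t_1,i)<\Theta(t,t_2,i)$, Lemma~\ref{lem:hit} shows that $\Pb(\rho\le t_1)=o(\Pb(\rho\le t_2))$. Hence $Z>0$ for large $z$, and $\liminf z^{-2}\ln Z\ge-1/(8\Theta(t,t_2,i))$. Let $t_2\to T$. The conclusion follows from \eqref{eq:ratio} and $z=\xi+2\ln(1/\lambda)$.
\end{proof}

\begin{remark}
Two separate cancellations meet at $N=3$. The first-order bias vanishes at $\gamma=(N-1)/(N+1)$. At $\gamma=1/2$, Laplace's approximation of the partition function is exact to all orders, a fact akin to the exact saddlepoint approximations studied by Daniels \cite{daniels}. The sign in (ii) is not global in wealth. At a fixed temperature, $P^\lambda\ge\lambda\tau>P^0$ for small $x$, so a sufficiently poor investor consumes less than Merton's rule prescribes.
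\end{remark}

\begin{remark}[Two temperatures]\label{rem:two}
Give the entropy of consumption the weight $\lambda$, and the entropy of the portfolio the weight $\lambda n/N$, where $n>0$. Up to $\lambda$ times a function of $(t,i)$, this replaces $N$ by $n$ in \eqref{eq:ell} and in $H^\lambda$. No proof uses that this coefficient is an integer, so all results hold with $n$ in place of $N$.

For a power pair with $\gamma\in(0,1)$, the choice $n=(1+\gamma)/(1-\gamma)$ therefore removes the first-order bias. It requires no knowledge of the market coefficients. Under the hypothesis of Theorem~\ref{thm:rigid}, no choice of $n$ does so for any other utilities. The power example of \cite{hllz} has $N=1$, $\gamma=1/2$, an irreducible chain, and maximal Sharpe ratio $1/3$. Tripling its portfolio temperature reduces the error of the consumption mode from order $\lambda$ to $\exp\{-(9+o(1))(\ln\lambda)^2/(2\tau)\}$.
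\end{remark}

\section{Conclusion}\label{sec:concl}
In a market with two distinct regimes, the consumption mode has a first-order error for every pair of utilities except the critical power pairs. For those it has a second-order error, except with three risky assets and square-root utility, where the error lies beyond all orders. In that case, for an irreducible chain, the exponential rate depends only on the best Sharpe ratio at each time and not on the transition rates. We have not classified the utilities without first-order bias when all regimes coincide at the horizon, nor those for which only the portfolio mode is unbiased.

\appendix
\section{Proof of Lemma~\ref{lem:laplace}}\label{app:A}
\begin{proof}
Substitute $c=I(t,y)v$. Then $\widetilde U+cy-U_1=yI\,h(v)$, where
\[
h(v)=\int_1^v\big(1-U_1'(t,Iv')/y\big)dv' .
\]
The ratio $U_1'(t,Iv')/y$ lies between $(v')^{-\gl}$ and $(v')^{-\gu}$. Hence $h(v)\asymp\min\{(v-1)^2,v-1\}$ for $v\ge1$, and $h(v)\ge(v-1)^2/C$ for $v<1$. It follows that $\int_0^\infty e^{-Kh}dv\asymp K^{-1/2}+K^{-1}$ for all $K>0$. Taking $K=yI/\lambda$ proves \eqref{eq:psisize}.

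Now let $(t,y)$ range over a compact set. Outside a fixed neighborhood of $c=I(t,y)$, the phase $\widetilde U+cy-U_1$ is at least $(1+c+|U_1|)/C$. By Assumption~\ref{ass:main}(iii), each of its $(t,y)$-derivatives is $\cO(1+c+|U_1|)$. This part of the integral is therefore exponentially small in $\Cl$. Near $c=I(t,y)$ the phase is smooth with a nondegenerate minimum. The Morse lemma with parameters turns this part into a Gaussian integral with a smooth amplitude, so Laplace's expansion holds in $\Cl$. Its first two terms \cite[Chapter~3]{olver} are $\sqrt{2\pi\lambda/|U_1''|}\,(1+\lambda B)$, and $1/|U_1''|=-I_y$.
\end{proof}

\section{Proof of Proposition~\ref{prop:apriori}}\label{app:B}
We use two standard results.
\begin{itemize}
\item[(DP)] If $\nu$ is restricted to a compact set, the value function satisfies the dynamic programming principle and is a viscosity solution of its HJB system \cite{fs,bt}. It is continuous here because $\ln X$ has bounded coefficients that do not depend on $X$, and the rewards grow polynomially in $X$ and $1/X$.
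\item[(PR)] Consider $v_\tau=G(t,y,v_{yy})+g(t,y,-v_y)$. Let $G(t,y,M)$ be concave in $M$, with $G_M$ between two positive constants, and Lipschitz in $(t,y)$ with constant $C(1+|M|)$. Let $g$ be bounded, H\"older in $(t,y)$, and Lipschitz in its last argument. Then continuous viscosity solutions have H\"older continuous $v_\tau$ and $v_{yy}$ in the interior. The estimates depend only on the domain, the bounds on the data, and $\sup|v|$ \cite{wang,cks}.
\end{itemize}
The passage to the Legendre transform is the classical device of \cite{kls}. That an unregularized value function inherits bounds on risk aversion is known in much greater generality for terminal wealth \cite{ks}.

\begin{proof}
Put $p_0=1-\gl$ and $\nu_0=(0,1,1)$. Both utilities lie between $-C(1+c^{1-\gu})$ and $C(1+c^{p_0})$.

\medskip\noindent\textbf{Growth bounds.}
Let $Y(s)=\exp\{-\int_t^s(r+\kappa)dv-\int_t^s\vartheta\,dW_1\}$. For every control and $t'=t+h\le T$,
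\begin{equation}\label{eq:budget}
\E\Big[\int_t^{t'}YkX\,ds+Y(t')X(t')\Big]=x .
\end{equation}
H\"older's inequality gives $V^0\le C(1+x^{p_0})$, and the control $\nu_0$ gives $V^0\ge-C(1+x^{1-\gu})$. Next,
\begin{equation}\label{eq:Uhat}
U_1(t,m')+\lambda\ln(em'')\le\widehat U^\lambda(t,m)\le U_1(t,m)+\lambda\ln(em),\qquad m=m'+m''.
\end{equation}
For the lower bound, take $m'$ plus an exponential variable with mean $m''$. For the upper bound, use Jensen's inequality and the maximal entropy of the exponential law. We have $\E\ln X(s)\le\xi+C-\E\int_t^s(k+\varsigma^2/2)dv$. So Fubini's theorem, followed by pointwise maximization in $(k,\varsigma)$, gives
\begin{equation}\label{eq:entropy}
\begin{aligned}
\E\int_t^{t'}(\ell^\lambda-\ell^0)ds
&\le\lambda h(\xi+C)+\lambda\,\E\int_t^{t'}\big[\ln k+N\ln\varsigma-(t'-s)(k+\varsigma^2/2)\big]ds\\
&\le\lambda h(\xi+C+C|\ln h|).
\end{aligned}
\end{equation}
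With $t'=T$, this is the upper bound on $V^\lambda-V^0$ in (ii).

\medskip\noindent\textbf{Convexity.}
For a fixed control, $X$ is proportional to $x$. Also $\widehat U^\lambda(t,m)-\lambda\ln m$ is the supremum of $\int(U_1(t,mv)-\lambda\ln\bpi(v))\bpi(v)dv$ over densities with mean one. Monotonicity and convexity are preserved by expectations and suprema. Hence
\begin{equation}\label{eq:convex}
V^\lambda-\lambda\tau\ln x\text{ is nondecreasing in }x,\qquad V^\lambda\text{ is a convex function of }-x^{1-\gu}.
\end{equation}
We claim that $V^0$ is a concave function of $x^{p_0}$. Take two controls $\nu_1,\nu_2$ with wealth processes $X_1,X_2$. Let $\mathfrak m(a,b)=((a^{p_0}+b^{p_0})/2)^{1/p_0}$, which is concave and homogeneous of degree one. Start from $\mathfrak m(x_1,x_2)$, and use the average of $\nu_1,\nu_2$ with weights proportional to $X_1^{p_0},X_2^{p_0}$. It\^o's formula gives $X\ge\mathfrak m(X_1,X_2)$, and the power mean inequality then gives $kX\ge\mathfrak m(k_1X_1,k_2X_2)$. Both utilities are concave in $c^{p_0}$, so the claim follows. In particular, $V^0$ is concave in $x$.

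\medskip\noindent\textbf{Pooling two accounts.}
The sum $X=X'+X''$ of two wealth processes is a wealth process, whose control is the wealth-weighted average of the two controls.

First let $X'$ be arbitrary and start from $(1-\varepsilon)x$, where $\varepsilon\le1/2$. Let $X''$ follow $\nu_0$ from $\varepsilon x$. Then $kX=k'X'+X''$ and $\varsigma\ge X''/X$. Moreover, $\E\ln X\le\xi+C$ and $\E\ln X''\ge\xi+\ln\varepsilon-C$. By \eqref{eq:Uhat},
\[
V^\lambda(t,x,i)\ge V^0(t,(1-\varepsilon)x,i)-C\lambda\tau(1+|\xi|+|\ln\varepsilon|).
\]
Concavity and the growth bounds give $V^0(t,x,i)-V^0(t,(1-\varepsilon)x,i)\le\varepsilon e^{C(1+|\xi|)}$. The choice $\varepsilon=\lambda\tau e^{-C'(1+|\xi|)}$, with $C'$ large, proves the lower bound on $V^\lambda-V^0$ in (ii).

Next let both accounts start from $x$, with $X'$ arbitrary and $X''$ following $(0,1,1/\tau)$. Draw $s$ uniformly from $[t,T]$. By \eqref{eq:budget} and Markov's inequality, there is a constant $K$ such that each of the events
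\[
\{k'(s)X'(s)\le Kx/\tau,\ X''(s)\ge x/K\},\qquad\{X'(T)\le Kx,\ X''(T)\ge x/K\}
\]
has probability at least $1/2$. With Assumption~\ref{ass:main}, this gives
\begin{equation}\label{eq:incr}
V^0(t,2x,i)-V^0(t,x,i)\ge C^{-1}x\big(U_1'(t,x/\tau)+U_2'(x)\big).
\end{equation}
Fix $q\in(p_0,1)$. For all small $x$, uniformly in $(t,\lambda)$,
\begin{equation}\label{eq:incr2}
V^\lambda(t,2x,i)-V^\lambda(t,x,i)\ge x^q/C .
\end{equation}
If $\lambda\tau\ge x^q$, this follows from \eqref{eq:convex}. Otherwise it follows from \eqref{eq:incr} and the bound on $|V^\lambda-V^0|$, because $xU_2'(x)\ge x^{p_0}/C$ for $x\le1$.

\medskip\noindent\textbf{Concavity and continuity in time.}
Fix $\lambda>0$ and write $V=V^\lambda$. It is the increasing limit of the values $V_n$ for an exhausting sequence of compact control sets. So $V$ is lower semicontinuous and satisfies the dynamic programming principle. For each fixed $\nu$, the supersolution inequality of (DP) passes to the limit, with $QV_n$ replaced by a local lower bound. Letting $\varsigma\to\infty$ shows that $\varphi_{xx}\le0$ whenever a smooth $\varphi$ touches $V(\cdot,\cdot,i)$ from below.

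Suppose that $V(t_0,\cdot,i)$ is not concave for some $t_0\in(0,T)$. Then there are an interval and a strictly convex quadratic $\varphi(x)$ such that $V(t_0,\cdot,i)-\varphi$ is smaller at some interior point than at both endpoints. For large $n$, the function $V-\varphi+n(t-t_0)^2$ has an interior local minimum, a contradiction.

Thus $V$ is concave in $x$ for $t>0$. By \eqref{eq:convex}, $V_x$ exists and $x^{\gu}V_x$ is nondecreasing. Combining this with \eqref{eq:incr2} and the growth bounds, we see that $x$ stays in a compact subset of $(0,\infty)$ exactly when $V_x$ does, and that $V_x$ is locally Lipschitz in $x$. Both facts are uniform in $(t,\lambda)$. The transform $\widetilde V(t,y,i)=\max_x\{V(t,x,i)-xy\}$ is convex in $y$ and grows polynomially in $y$ and $1/y$, and hence so do its slopes.

Locally uniformly in $x$, and uniformly in $\lambda$,
\begin{equation}\label{eq:time}
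-Ch\le V(t,x,i)-V(t+h,x,i)\le C\sqrt h .
\end{equation}
For the lower bound, use $\nu_0$ on $[t,t+h]$, and bound $V(t+h,\cdot,i)$ below by its tangent in the variable $-x^{1-\gu}$. A regime change has probability $\cO(h)$ and contributes $\cO(h)$. For the upper bound, put $y=V_x(t+h,x,i)$. By \eqref{eq:budget} and \eqref{eq:entropy},
\begin{align*}
V(t,x,i)&\le xy+\E\Big[\int_t^{t+h}\widetilde U(s,yY(s))ds+\widetilde V\big(t+h,yY(t+h),\alpha(t+h)\big)\Big]+Ch(1+|\ln h|)\\
&\le xy+\widetilde V(t+h,y,i)+C\sqrt h=V(t+h,x,i)+C\sqrt h .
\end{align*}
So $V$ is jointly continuous, and by concavity so is $V_x$. By Dini's theorem, $V_n\to V$ locally uniformly. Therefore $V$ satisfies both viscosity inequalities for \eqref{eq:hjb} against test functions with $\varphi_x>0>\varphi_{xx}$.

\medskip\noindent\textbf{Smoothness at a fixed temperature.}
Fix $i$ and a compact interval of $y$. Define
\[
G(t,y,M)=\kappa y^2M+\tfrac{\lambda N}2\ln M,\qquad
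g(t,y,x)=H^\lambda(t,x,i,xy,x^2/M)-G(t,y,M)+(QV)(t,x,i).
\]
The function $g$ does not depend on $M$. We truncate its argument $x$ outside a compact interval containing all the maximizers. By \eqref{eq:time}, it then satisfies the hypotheses of (PR), uniformly in $\lambda$.

Since $V_x$ is Lipschitz, $\widetilde V_{yy}\ge M_0$ in distributions, with $M_0>0$ independent of $(t,\lambda)$. For $0<M_1\le M_0$, let $G_{M_1}$ be obtained from $G$ by replacing $\ln M$ for $M<M_1$ with its tangent at $M_1$. We claim that, for small $M_1$, $\widetilde V$ is a viscosity solution of
\begin{equation}\label{eq:dualV}
\widetilde V_\tau=G_{M_1}(t,y,\widetilde V_{yy})+g(t,y,-\widetilde V_y).
\end{equation}

Let $\varphi$ touch $\widetilde V$ at $(t_0,y_0)$, and put $x_0=-\varphi_y(t_0,y_0)$, so that $V_x(t_0,x_0,i)=y_0$. Suppose first that $\varphi_{yy}\ge M_1$, which is automatic for contact from above. Let $\widehat\varphi(t,x)$ be the minimum of $\varphi(t,y)+xy$ over $y$ near $y_0$. It is smooth near $(t_0,x_0)$, and at that point $\widehat\varphi_t=\varphi_t$, $\widehat\varphi_x=y_0$ and $\widehat\varphi_{xx}=-1/\varphi_{yy}$. It touches $V$ from the same side. From above, this follows from $V\le\widetilde V+xy$. From below, it follows from equality at $y=V_x(t,x,i)$ and the continuity of $V_x$. The viscosity inequality for $V$ is then exactly the one required for \eqref{eq:dualV}.

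There remains contact from below with $\varphi_{yy}<M_1$. The lower bound in \eqref{eq:time} passes to $\widetilde V$ and gives $\varphi_\tau\ge-C$. Since $\lambda>0$, we can choose $M_1$ so small that $G(t,y,M_1)+g\le-C$. This proves the claim. By (PR), $\widetilde V$ is a classical solution.

\medskip\noindent\textbf{Uniform estimates.}
Now $\widetilde V_{yy}\ge M_0$ pointwise, so \eqref{eq:dualV} also holds with $M_1=M_0$. For this equation the constants in (PR) do not depend on $\lambda\in(0,\Lambda]$. The estimates hold down to $t=0$, since the equation runs backward in time.

To include $t=T$, let $v_1(y)$ be the right-hand side of \eqref{eq:dualV} evaluated on the terminal data. It is smooth because $QV=0$ at $T$. For $t>T$, extend $\widetilde V$ by $\widetilde V(T,y,i)+(T-t)v_1(y)$ and freeze $G$ and $g$ at time $T$. Add to $g$ the function of $(t,y)$ that makes the extension a classical solution. This function is Lipschitz and vanishes at $t=T$. The glued function is a viscosity solution across $T$, so (PR) applies there too.

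Thus $M_0\le\widetilde V_{yy}\le C$, with uniform H\"older bounds. Inverting the transform shows that $V$ is a classical solution of \eqref{eq:hjb}. Locally and uniformly in $\lambda$, the functions $P^\lambda,R^\lambda$ are H\"older continuous and lie between positive constants. By Lemma~\ref{lem:laplace}, all derivatives of $H^\lambda$ are locally bounded, uniformly in $\lambda$. Differentiating \eqref{eq:hjb} in $x$ and applying Schauder estimates repeatedly proves (i) for $\lambda>0$. Since $V^\lambda\to V^0$ locally uniformly, (i) holds for $\lambda=0$ as well.

Finally, \eqref{eq:convex} gives $P^\lambda\ge\lambda\tau$ and $R^0\le\gu P^0$, and concavity in $x^{p_0}$ gives $R^0\ge\gl P^0$. By \eqref{eq:incr} and concavity, $V_x^0\ge U_1'(t,x/\tau)/C$. Hence $I(t,V^0_x)\le Cx/\tau$.
\end{proof}

\end{document}
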